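# Subexponential-Time Decoding of Haar-Random Circuits with Boundary Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qudit encoded in a chain can survive Haar-random brickwork evolution with depolarizing noise at one end, but general-purpose decoders need a time exponential in the duration of the noise to retrieve it. We construct a subexponential decoder. Fix the local dimension and the noise strength, and let the number of timesteps $n$ be at most half the chain length $L$. For every $\delta>0$, a quantum circuit of size $e^{\delta n}+O(nL)$ reproduces the Petz recovery of the encoded qudit, with an average error that vanishes as $n\to\infty$. The decoder is given the gates and receives no record of the errors. Its fidelity tends to one whenever the von Neumann mutual information tends to its maximum. We show that this happens at every noise strength if an arbitrarily small fixed fraction of the timesteps is spent on noiseless pre-scrambling. Our argument gives no explicit rate for the subexponential growth.

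## I. Introduction

Scrambling protects quantum information by spreading it over many degrees of freedom [2]. The same process makes the information hard to retrieve. Under cryptographic assumptions, there are circuits whose output contains a perfectly preserved qubit that no efficient computation can extract [3]. A phase of dynamics that stores information therefore raises a second question, about the cost of reading it out.

Lovas, Agrawal and Vijay [1] studied such a phase in a Haar-random qudit chain with a depolarizing boundary. Using an annealed domain-wall calculation and Clifford simulations, they found a coding transition in the mutual information between the chain and a reference qudit. They left decoding open. They suggested that Clifford gates with erasures should be tractable, and pointed to the difficulty of unstructured random dynamics.

The standard near-optimal decoder is the Petz map [4]. The Yoshida–Kitaev protocol [5] and later implementations of Petz-type decoders [6–8] amplify a postselected version of the entire evolution. Here the noise produces an entropy proportional to its duration $T$, so these methods have costs exponential in $T$. Efficient recovery is known for the Clifford version of the Hayden–Preskill problem [9]. Recovery in brickwork circuits has been studied at the level of fidelities [10]. We know of no previous subexponential decoder for the Haar-random model.

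Geometry suggests that one might exist. The python's lunch conjecture attributes the difficulty of decoding to a bulge in the tensor network between the output and the minimal cut [11]. There is holographic evidence that reconstruction is simple without a bulge [12], and there is a query lower bound when a bulge is present [13]. A random brickwork circuit should have no extensive bulge next to its noisy boundary. However, its gates are not unitary when read in the spatial direction, so this observation does not by itself give an algorithm.

### A. Summary of Results

We use the model of Ref. [1]. A chain $A$ consists of $L$ qudits of dimension $q\ge2$. The qudit at site $x_0$ is maximally entangled with a reference $R$, and the others start in $|0\rangle$. A timestep consists of an *odd layer* of independent Haar-random gates on the bonds $(1,2),(3,4),\dots$, followed by an *even layer* on $(2,3),(4,5),\dots$.

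The first $t_{\rm scr}\ge0$ timesteps are noiseless. Each of the next $T\ge1$ ends with the channel $\rho\mapsto(1-p)\rho+p\,\mathbb 1/q$ on site 1. We write $n=t_{\rm scr}+T$. The final state is $\rho_{AR}$, and $I_{A,R}\in[0,2]$ is its von Neumann mutual information in base $q$. Let $\mathcal P$ be the Petz map of this evolution for a maximally mixed logical qudit.

**Theorem 1.** *Fix $q$, $x_0$, $p\in[0,1]$ and $\delta>0$, and suppose that $L\ge2n$. For large $n$ there is a decoder $\mathcal D$ made of $e^{\delta n}+O(nL)$ noiseless two-qudit gates such that*

$$\mathbb E\,\big\|\mathcal D(\rho_{AR})-\mathcal P(\rho_{AR})\big\|_1\longrightarrow0\qquad(n\to\infty),$$

*uniformly in $t_{\rm scr}$, $T$ and $L$. A randomized classical algorithm, depending only on the fixed parameters, compiles $\mathcal D$ from the list of gates in $e^{\delta n}+O(nL)$ arithmetic operations. With probability tending to one, the entanglement fidelity of $\mathcal D$ satisfies*

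$$F\ \ge\ \max\{F_{\rm opt}^2,\ q^{\,I_{A,R}-2}\}-o(1),\tag{1}$$

*where $F_{\rm opt}$ is the best fidelity of any decoder.*

For $t_{\rm scr}=O(T)$ the cost is subexponential in $T$. The theorem needs no knowledge of the location or nature of the coding transition. The next statement gives a regime in which the decoder provably succeeds.

**Corollary 2.** *If in addition $t_{\rm scr}\ge\gamma n$ for a fixed $\gamma>0$, then $\mathbb E F\to1$, for every $p\in[0,1]$.*

The decoder reads the circuit sideways, as in transverse contraction and the influence-matrix method [15]. We cut the circuit into vertical strips and show that the cuts between them all carry the same entropy, up to $o(n)$, with nearly flat spectra. This is what the membrane picture predicts [16]. The exponential loss in postselecting through one cut is then cancelled by an exponential gain across the next strip.

To realize that gain, we assemble each strip from short pieces along a binary tree, amplifying after every merger. The tree of amplified mergers is due to Styliaris, Trivedi and Cirac [14], who used it for matrix-product unitaries. Our strips are not isometries, and the flatness of their spectra takes the place of that assumption.

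Section II establishes the entropy estimates. Section III sets up the sideways description, and Sec. IV constructs the decoder. Section V discusses what remains open. A decoupling estimate is proved in Appendix A.

## II. Entropy of the Noise Record

Entropies $S$ use natural logarithms, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Limits are taken as $n\to\infty$, uniformly in $t_{\rm scr}$, $T$ and $L$.

### A. Kraus Maps and the Petz Decoder

Let $P_a$ be the $q^2$ Weyl operators, with $P_0=\mathbb 1$. The noise has Kraus operators $\sqrt{\pi_a}P_a$, where $\pi_0=1-p+p/q^2$ and otherwise $\pi_a=p/q^2$. We call them *insertions*. They commute with the even layer.

For a record $a=(a_1,\dots,a_m)$, let $K_a$ be the time-ordered product of gates and insertions. Given a pure initial state $\varphi$, which may involve idle qudits, the *Kraus map* is $M:|a\rangle\mapsto K_a|\varphi\rangle$. It has $\|M\|_2=1$. Its *Gram matrix* $M^\dagger M$ is the transpose of the state of the environment.

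We use two elementary facts throughout.

- **Light cone.** Operations outside the past light cone of the last insertion can be commuted to the end. They do not affect the Gram matrix, even if they are replaced by channels. For $m$ timesteps this cone lies within sites $1,\dots,2m$ and contains no even-layer operation on site $2m$.
- **Reset.** On a chain of even length, averaging over an odd layer sends any operator $Y$ to $\operatorname{Tr}Y$ times the maximally mixed state.

By the first fact, we may lengthen the chain whenever convenient and take its length to be even.

Let $E$ be the register of records and $Q$ the logical input. Define

$$\Omega:E\otimes Q\to A,\qquad \Omega|a\rangle|i\rangle=q^{-1/2}K_a|i\rangle,$$

with the other qudits in $|0\rangle$. Read as a vector, $\Omega$ is the joint state of the chain, the environment and $R$. If $\Omega=V|\Omega|$ is the polar decomposition, then $\langle a|V^\dagger=q^{-1/2}K_a^\dagger\rho_A^{-1/2}$. These are the Kraus operators of $\mathcal P$ (see also [8]). **It therefore suffices to transform the vector $\Omega$ into $|\Omega|$ by acting on $A$**, and then to keep only $Q$.

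The fidelity of the Petz map is

$$F_{\mathcal P}=q^{-1}\operatorname{Tr}\big[\rho_{AR}\,\rho_A^{-1/2}\rho_{AR}\,\rho_A^{-1/2}\big].$$

The sandwiched Rényi divergence of order two is at least the relative entropy, so $F_{\mathcal P}\ge q^{I_{A,R}-2}$ [19]. The Barnum–Knill theorem gives $F_{\mathcal P}\ge F_{\rm opt}^2$ [4]. Thus Eq. (1) follows from the first assertion of Theorem 1.

### B. Equipartition

For a random density matrix $\rho$, first draw $\rho$ and then draw an eigenvector with probability equal to its eigenvalue $x$. Set $X(\rho)=-\ln x$, so that $\mathbb EX(\rho)=\mathbb ES(\rho)$. We measure the flatness of the spectrum by

$$\Delta(\rho,h)=\mathbb E\,|X(\rho)-h|.$$

The triangle inequality gives $\Delta(\rho\otimes\rho',h+h')\le\Delta(\rho,h)+\Delta(\rho',h')$.

**Lemma 3.** *If $\sigma$ is a conditional expectation of $\rho$, then $\mathbb ES(\rho)\le\mathbb ES(\sigma)$, and*

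$$\mathbb E\,(X(\rho)-h)_+\le\Delta(\sigma,h)+1,\tag{2}$$

$$\Delta(\rho,h)\le2\Delta(\sigma,h)+2+h-\mathbb ES(\rho).\tag{3}$$

*Proof.* The first claim is concavity of entropy. The function $f(x)=x\ln(1+e^{-h}/x)$ is also concave, so $\mathbb E\operatorname{Tr}f(\rho)\le\mathbb E\operatorname{Tr}f(\sigma)$. Since $y_+\le\ln(1+e^y)\le y_++1$, we obtain Eq. (2). Equation (3) follows from $|y|=2y_+-y$. ∎

Let $\Lambda^{(m)}$ be the Gram matrix of $m$ noisy timesteps on a chain that starts maximally mixed, purified by idle qudits. It does not depend on the first odd layer. Its entropy rate is a dynamical entropy of the kind introduced by Alicki and Fannes [17].

**Lemma 4.** *There is $\mu_p\in[0,2\ln q]$ such that $\mathbb ES(\Lambda^{(m)})\ge\mu_pm$ for all $m$, and $\Delta(\Lambda^{(m)},\mu_pm)=o(m)$.*

*Proof.* Averaging $\Lambda^{(m+m')}$ over the odd layer of step $m+1$ gives a tensor product of independent copies of $\Lambda^{(m)}$ and $\Lambda^{(m')}$. Hence $s_m=\mathbb ES(\Lambda^{(m)})$ is subadditive. Put $\mu_p=\inf_m s_m/m$.

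Fix $u$, and let $\sigma$ be obtained from $\Lambda^{(m)}$ by averaging over one odd layer every $u$ steps. Then $X(\sigma)$ is a sum of $\lfloor m/u\rfloor$ independent, identically distributed variables of mean $s_u$, plus a remainder of bounded mean. The law of large numbers and Eq. (3) give

$$\limsup_m\ \Delta(\Lambda^{(m)},\mu_pm)/m\le2(s_u/u-\mu_p).$$

The right side can be made arbitrarily small. ∎

In particular, $\Delta(\Lambda^{(m)},\mu_pm)=o(n)$ uniformly over $m\le2n$. Averaging $\Omega^\dagger\Omega$ over the first odd layer of the noisy stage gives $\Lambda^{(T)}\otimes\mathbb 1_Q/q$. By Eq. (2),

$$\mathbb E\,\big(X(\Omega^\dagger\Omega)-\mu_pT\big)_+=o(n).\tag{4}$$

### C. Pure Initial States and Pre-Scrambling

We also need to know that a pure initial state does not lower the entropy rate. This follows from a decoupling statement, proved in Appendix A.

**Proposition 5.** *Fix $p$ and $\gamma>0$. Let $n=\ell+m$ with $\ell\ge\gamma n$, and let $L\ge2n$. Let $\psi$ result from $\ell$ noiseless timesteps applied to a pure product state. Let $\mathcal M(Y)_{aa'}=\operatorname{Tr}(K_aYK_{a'}^\dagger)$ be the channel to the environment for the following $m$ noisy timesteps. Then*

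$$\mathbb E\,\|\mathcal M(\psi)-\mathcal M(\mathbb 1/q^L)\|_1\to0.$$

**Lemma 6.** *The Gram matrix $\rho$ of $n$ timesteps at $p=1$, started from $|0\cdots0\rangle$, satisfies $\mathbb ES(\rho)\ge\mu_1n-o(n)$.*

*Proof.* Take $\ell=\lceil\gamma n\rceil$ and trace out the first $\ell$ entries of the record. This changes the entropy by at most $2\ell\ln q$. The result is a mixture over those entries. Weyl operators can be absorbed into Haar gates, so each term of the mixture has the law of $\mathcal M(\psi)^{\mathsf T}$.

By Proposition 5, Lemma 4 and Fannes' inequality, each term has mean entropy at least $\mu_1(n-\ell)-o(n)$. Use concavity and let $\gamma\to0$. ∎

*Proof of Corollary 2, given Theorem 1.* Let $\mathcal U$ be the encoding channel defined by the pre-scrambling. The state of the environment and reference is

$$\rho_{ER}=q^{-2}\sum_a\mathcal M(\mathcal U(P_a))\otimes\bar P_a.$$

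For $a\ne0$, the operator $P_a$ is a combination of $q$ pure states whose coefficients sum to zero. Proposition 5 applies to each of them, so all terms with $a\neq0$ vanish in mean trace norm. Continuity of conditional entropy, with $\dim R$ fixed, gives $\mathbb EI_{E,R}\to0$. Now use $I_{A,R}=2-I_{E,R}$ in Eq. (1). ∎

## III. Reading the Circuit Sideways

### A. Strips and Windows

Fix a power of two $k\ge4$, to be chosen in terms of $\delta$. Put

$$w=\lceil2n/k\rceil,\qquad d=2w,\qquad J=\lceil n/w\rceil\le k.$$

Divide time into at most $k$ *windows* of length at most $w$, each entirely noiseless or entirely noisy. An *interval* $\tau$ is a union of consecutive windows.

Strip $j\ge0$ is the set $A_j$ of sites $jd+1,\dots,(j+1)d$. Strips $0,\dots,J-1$ contain the past light cone of the noise, and strip 0 contains $x_0$ for large $n$. We also use strip $J$. If the chain is too short, the compiler draws the missing gates from the Haar measure. They lie outside the cone.

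Neighboring strips are joined by even-layer gates, which we call *crossing gates*. Expand such a gate as

$$U=\sum_bC_b\otimes\frac{P_b}{q},\qquad C_b=\operatorname{Tr}_2\big[(\mathbb 1\otimes P_b^\dagger)U\big].$$

The strip on the right thus sees exactly the insertions of the model at $p=1$. The entries of $U$ are uncorrelated and have variance $q^{-2}$, so

$$\mathbb E\,C_bYC_{b'}^\dagger=\delta_{bb'}\operatorname{Tr}(Y)\,\mathbb 1/q.\tag{5}$$

Let $K^{(j)}_{ab}$ be the evolution of strip $j$, with insertions $a$ on its first site and operators $C_b$ on its last site. The insertions are the physical ones for $j=0$ and those of $p=1$ for $j\ge1$. With $E_j$ the register of these records, define

$$W_j:E_j\to E_{j+1}\otimes A_j,\qquad W_j|a\rangle=\sum_b|b\rangle\otimes K^{(j)}_{ab}|0\cdots0\rangle.$$

For $j=0$ we include the logical input and the factor $q^{-1/2}$, as in $\Omega$. Define $W_{j,\tau}$ in the same way for an interval $\tau$, except that the strip starts maximally entangled with $d$ idle qudits and has no logical input.

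For a single window $\tau$, let $\Gamma_{j,\tau}$ be the Kraus map of strip $j$ in isolation during $\tau$. The strip starts maximally entangled with idle qudits, and we omit the first odd layer of the window. For an interval, $\Gamma_{j,\tau}$ is the tensor product over its windows. Put $\Lambda_{j,\tau}=\Gamma_{j,\tau}^\dagger\Gamma_{j,\tau}$, and write $\Gamma_j$ and $\Lambda_j$ when $\tau=[1,n]$.

Since $d=2w$, the factor of $\Lambda_{j,\tau}$ belonging to a window of length $m$ has the law of $\Lambda^{(m)}$ at the appropriate noise strength.

The maps that we will implement are

$$N_{j,\tau}=\Gamma_{j+1,\tau}W_{j,\tau},\qquad N_j=\Gamma_{j+1}W_j.$$

Summing over $b$ restores the crossing gates. Each $N$ is therefore the Kraus map of a circuit in which strip $j$ meets a fresh copy of strip $j+1$ in every window. In particular, $\|N\|_2=1$.

For the same reason,

$$\Omega'=\Gamma_JW_{J-1}\cdots W_0\tag{6}$$

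describes a circuit that agrees with the original one throughout the past light cone of the noise. The decoder can convert $\Omega$ into $\Omega'$ exactly with $O(nL)$ gates. It undoes the original gates outside the cone, prepares the new qudits, and applies the new gates outside the cone. Also, $|\Omega'|=|\Omega|$.

### B. Flatness of the Strips

Call the crossing gates and the first odd layer of each window *free*. Let $\mathbb E'$ be the average over the free gates with all other gates held fixed. The maps $\Gamma$ contain no free gates. Under $\mathbb E'$, maps $N$ belonging to different strips or to disjoint intervals are independent.

With $\xi_j=W_{j-1}\cdots W_0$, we have

$$\mathbb E'N_{j,\tau}^\dagger N_{j,\tau}=\Lambda_{j,\tau},\qquad \mathbb E'N_j^\dagger N_j=\Lambda_j\quad(j\ge1),\tag{7}$$

$$\mathbb E'\operatorname{Tr}_{A_0\cdots A_{j-1}}\xi_j\xi_j^\dagger=\mathbb 1_{E_j}.\tag{8}$$

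To obtain Eq. (7), first average over the crossing gates on the right of strip $j$. By Eq. (5) and $\operatorname{Tr}\Lambda_{j+1,\tau}=1$, they become depolarizing channels on its last site. The free odd layers then reset the strip at the start of each window. Within a window, the depolarizing channels lie outside the light cone and can be dropped.

For Eq. (8), apply Eq. (5) to the last column of crossing gates. The $(b,b')$ entry becomes $\delta_{bb'}$ times the trace of a normalized state.

Set $h_{j,\tau}=\mu_1|\tau|$ for $j\ge1$. Let $h_{0,\tau}$ be $\mu_p$ times the number of noisy steps in $\tau$. These quantities are additive in $\tau$.

**Lemma 7.** *For every strip and interval, $\Delta(N_{j,\tau}^\dagger N_{j,\tau},h_{j,\tau})=o(n)$. For $j\ge1$, also $\Delta(N_j^\dagger N_j,\mu_1n)=o(n)$.*

*Proof.* Let $\rho_{j,\tau}$ be the Gram matrix during $\tau$ of a long, initially maximally mixed chain whose left end is strip $j$. Then

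$$\rho_{j,\tau}=W_{j,\tau}^\dagger\,\rho_{j+1,\tau}\,W_{j,\tau}.$$

Average over the free odd layers to the right of strip $j$. This replaces $\rho_{j+1,\tau}$ by $\Lambda_{j+1,\tau}$, so $N_{j,\tau}^\dagger N_{j,\tau}$ is a conditional expectation of $\rho_{j,\tau}$. Its mean entropy is therefore at least $h_{j,\tau}$, by Lemmas 3 and 4. For $j=0$, note that the noiseless steps come first and preserve the maximally mixed state.

The same argument with a pure initial state, using Lemma 6, gives $\mathbb ES(N_j^\dagger N_j)\ge\mu_1n-o(n)$.

Finally, $\Delta(\Lambda_{j,\tau},h_{j,\tau})=o(n)$ by Lemma 4, since there are at most $k$ tensor factors. Both claims follow from Eqs. (3) and (7). ∎

## IV. Construction of the Decoder

A circuit $U$ *encodes $M$ with normalization $\alpha$* if $\langle0|U|0\rangle=M/\alpha$, where the input and output ancillas may differ. Normalizations multiply under products and tensor products. A normalization can be increased using one extra ancilla.

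We use quantum singular value transformation in the following form [18]. Let $\chi$ be a real odd polynomial of degree $\nu$ with $|\chi|\le1$ on $[-1,1]$. Then $\nu$ calls to $U$ and $U^\dagger$, together with $O(\nu)$ ancilla-controlled phase gates, encode with normalization 1 the map obtained by applying $\chi$ to the singular values of $M/\alpha$. The phases can be computed in time polynomial in $\nu$ and the number of digits.

We also use two standard inequalities [22]. If $s(M)$ is the ordered list of singular values, then

$$\|s(M)-s(N)\|_{\ell^2}\le\|M-N\|_2,\qquad \big\||M|-|N|\big\|_2\le\sqrt2\,\|M-N\|_2.\tag{9}$$

Write $M\approx N$ when $\mathbb E\|M-N\|_2^2\to0$. Put $\epsilon=k^{-3}$, and let $\nu$ be the least odd integer that is at least $q^de^{\epsilon n}$.

### A. Amplifying a Flat Map

**Lemma 8.** *Suppose that $\|N\|_2=1$ and $\Delta(N^\dagger N,h)=o(n)$, and put $\alpha=e^{-h/2+\epsilon n}$. Suppose that $M\approx N$ is encoded with normalization at most $\nu\alpha$. Then $\nu$ calls encode a map $M^\uparrow\approx N$ with normalization $\alpha$. Moreover, $M^{\uparrow\dagger}M^\uparrow\le M^\dagger M$, and $(uM)^\uparrow=uM^\uparrow$ for every unitary $u$.*

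*Proof.* Increase the normalization to $\nu\alpha$ and use the polynomial $\chi(y)=\sin(\nu\arcsin y)$. This defines $M^\uparrow$ by replacing each singular value $x$ with $g(x)=\alpha\chi(x/\nu\alpha)$.

For $0\le\vartheta\le\pi/2$ we have $|\sin\nu\vartheta|\le\nu\sin\vartheta$ and

$$\nu\sin\vartheta-\sin\nu\vartheta\le(\nu\vartheta)^3/6\le(\nu\sin\vartheta)^3.$$

Hence $|g(x)|\le x$, and $|x-g(x)|\le f(x):=\min\{2x,x^3/\alpha^2\}$. The function $f$ is 6-Lipschitz, so Eq. (9) gives

$$\|M-M^\uparrow\|_2\le6\|M-N\|_2+\|f(s(N))\|_{\ell^2}.$$

The last term has mean square $\mathbb E\min\{4,e^{2(h-X)-4\epsilon n}\}$, where $X=X(N^\dagger N)$. This tends to zero. The other claims follow from $|g(x)|\le x$ and the definition of $M^\uparrow$. ∎

### B. Merging the Windows

Put $\alpha_{j,\tau}=e^{-h_{j,\tau}/2+\epsilon n}$. Arrange the windows in a binary tree of depth at most $\log_2k$. For each interval in the tree, we construct a map $\tilde N_{j,\tau}$ with three properties.

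1. It is encoded with normalization $\alpha_{j,\tau}$, and $\tilde N_{j,\tau}\approx N_{j,\tau}$.
2. It satisfies $\mathbb E'\tilde N_{j,\tau}^\dagger\tilde N_{j,\tau}\le\Lambda_{j,\tau}$.
3. It depends on the same free gates as $N_{j,\tau}$. If the first layer of $\tau$ is preceded by a product $u$ of single-site unitaries, then both maps are multiplied by $u^{\mathsf T}$ on the idle qudits of strip $j$.

For one window, $N_{j,\tau}$ is a contraction on $O(d)$ qudits. It can be encoded with normalization 1 using $q^{O(d)}$ gates. Since $h_{j,\tau}\le d\ln q$, we have $\nu\alpha_{j,\tau}\ge1$. Set $\tilde N_{j,\tau}=N_{j,\tau}^\uparrow$. The three properties follow from Eq. (7) and Lemmas 7 and 8.

Now let $\tau'$ immediately follow $\tau$. For maps $M$ and $M'$ belonging to these intervals, define

$$M*M'=q^d\,\langle\Phi|\,(M\otimes M').$$

Here $\Phi$ is the normalized maximally entangled state between the output of strip $j$ in $M$ and its idle qudits in $M'$. Teleportation gives $N_{j,\tau}*N_{j,\tau'}=N_{j,\tau\cup\tau'}$.

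Averaging over $u$ in property 3 turns $q^{2d}|\Phi\rangle\langle\Phi|$ into the identity. Together with independence, this gives

$$\mathbb E'(M*M')^\dagger(M*M')=\mathbb E'M^\dagger M\ \otimes\ \mathbb E'M'^\dagger M'\tag{10}$$

whenever each factor is $N$, $\tilde N$ or their difference. Apply Eq. (10) to the two terms in

$$\tilde N*\tilde N'-N*N'=(\tilde N-N)*\tilde N'+N*(\tilde N'-N').$$

Using property 2, we find $\tilde N_{j,\tau}*\tilde N_{j,\tau'}\approx N_{j,\tau\cup\tau'}$. This product is encoded with normalization

$$q^d\alpha_{j,\tau}\alpha_{j,\tau'}\le\nu\alpha_{j,\tau\cup\tau'}.$$

We can therefore set $\tilde N_{j,\tau\cup\tau'}=(\tilde N_{j,\tau}*\tilde N_{j,\tau'})^\uparrow$. Equation (10) and Lemmas 7 and 8 preserve all three properties.

It remains to impose the initial state. For $j\ge1$,

$$N_j=q^{d/2}\langle0\cdots0|N_{j,[1,n]},$$

where the bra acts on the idle qudits of strip $j$. Averaging over $u$ turns $q^d|0\cdots0\rangle\langle0\cdots0|$ into the identity, so this operation preserves property 2 and mean-square errors. Apply it to $\tilde N_{j,[1,n]}$ and amplify once more, using the second part of Lemma 7. We obtain

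$$\tilde N_j\approx N_j,\qquad\mathbb E'\tilde N_j^\dagger\tilde N_j\le\Lambda_j,\qquad\text{normalization }e^{-\mu_1n/2+\epsilon n}.\tag{11}$$

For $j=0$, we instead project $Q$ and the idle partner of $x_0$ onto a maximally entangled state. We project the other idle qudits onto $|0\rangle$ and multiply by $q^{d/2}$. The same average shows that mean-square errors are preserved. Without further amplification, this encodes $\tilde N_0\approx N_0$ with normalization $q^{d/2}e^{-\mu_pT/2+\epsilon n}$.

### C. Joining the Strips

To compose the strips, we must remove the factor $\Gamma_j$ from the output of $N_{j-1}$. For $j\ge1$ and a window $\tau$, put $\theta_\tau=e^{-\mu_1|\tau|-2\epsilon n}$. Define the regularized inverse

$$\Gamma_j^-=\bigotimes_{\text{windows }\tau}(\Lambda_{j,\tau}+\theta_\tau)^{-1}\Gamma_{j,\tau}^\dagger.$$

Each factor acts on $O(d)$ qudits and has norm at most $\theta_\tau^{-1/2}$. Thus $kq^{O(d)}$ gates encode $\Gamma_j^-$ with normalization $e^{\mu_1n/2+k\epsilon n}$.

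Let $G_j=\Gamma_j^-\Gamma_j=\bigotimes_\tau\Lambda_{j,\tau}(\Lambda_{j,\tau}+\theta_\tau)^{-1}$. Then $\|\Lambda_j^{1/2}\Gamma_j^-\|=\|G_j\|\le1$. By Lemma 4,

$$\mathbb E\operatorname{Tr}\Lambda_j(\mathbb 1-G_j)^2\le\sum_\tau\mathbb E\min\{1,\theta_\tau e^{X(\Lambda_{j,\tau})}\}\to0.\tag{12}$$

Put $\phi_j=\Gamma_j\xi_j$, so that $\phi_1=N_0$, $\phi_{j+1}=N_j\xi_j$ and $\phi_J=\Omega'$. Define

$$\tilde\phi_1=\tilde N_0,\qquad\tilde\phi_{j+1}=\tilde N_j\Gamma_j^-\tilde\phi_j.$$

We then have the exact identity

$$\phi_{j+1}-\tilde\phi_{j+1}=(N_j-\tilde N_j)\xi_j+\tilde N_j(\mathbb 1-G_j)\xi_j+\tilde N_j\Gamma_j^-(\phi_j-\tilde\phi_j).$$

Under $\mathbb E'$, the pair $(N_j,\tilde N_j)$ is independent of $(\xi_j,\phi_j,\tilde\phi_j)$. The mean-square norms of the three terms are controlled as follows.

- The first equals $\mathbb E\|N_j-\tilde N_j\|_2^2$, by Eq. (8).
- The second is at most the left side of Eq. (12), by Eqs. (8) and (11).
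- The third is at most $\mathbb E\|\phi_j-\tilde\phi_j\|_2^2$, by Eq. (11) and $\|\Lambda_j^{1/2}\Gamma_j^-\|\le1$.

Since $J\le k$, induction gives $\tilde\Omega:=\tilde\phi_J\approx\Omega'$.

In the normalization of $\tilde N_j\Gamma_j^-$, the factors $e^{-\mu_1n/2}$ and $e^{\mu_1n/2}$ cancel. This cancellation is the source of the speedup. Multiplying the remaining factors, we can encode $\tilde\Omega$ with normalization

$$\alpha=q^{d/2}\,e^{-\mu_pT/2+k^2\epsilon n}.\tag{13}$$

### D. The Polar Step and the Gate Count

Let $\beta=e^{-\mu_pT/2-\epsilon n}$. There is a real odd polynomial $\chi$ of degree $O((\alpha/\beta)\ln n)$ with $|\chi|\le1$ on $[-1,1]$ and $\chi\ge1-1/n$ on $[\beta/\alpha,1]$ [18]. Applying it to $\tilde\Omega^\dagger/\alpha$ encodes a contraction $Y$ such that

$$Y\tilde\Omega=\chi(|\tilde\Omega|/\alpha)\,|\tilde\Omega|.$$

Separating the singular values above and below $\beta$ gives

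$$\big\|Y\tilde\Omega-|\tilde\Omega|\big\|_2\le\frac{\|\tilde\Omega\|_2}{n}+2\,\big\|\min\{s(\tilde\Omega),\beta\}\big\|_{\ell^2}.$$

By Eq. (9), we may replace $\tilde\Omega$ by $\Omega'$ in the last norm, up to an error that vanishes in mean square. After this replacement its mean square is $\mathbb E\min\{1,\beta^2e^{X(\Omega^\dagger\Omega)}\}$, which tends to zero by Eq. (4). Using Eq. (9) again,

$$Y\Omega'\approx Y\tilde\Omega\approx|\tilde\Omega|\approx|\Omega'|=|\Omega|.$$

The decoder converts $\Omega$ to $\Omega'$, runs the circuit encoding $Y$, and keeps $Q$. Before anything is discarded, its output is a unit vector whose component with all output ancillas in $|0\rangle$ is $Y\Omega'$. Its overlap with the unit vector $|0\rangle\otimes|\Omega|$ therefore tends to one in mean. No postselection is needed. By Sec. II A, this proves the convergence in Theorem 1.

Each strip uses at most $\log_2k+2$ nested amplifications. Including the polar step, the number of gates is at most

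$$\operatorname{poly}(n)\,\frac{\alpha}{\beta}\,(3\nu)^{\log_2k+2}\,q^{O(d)}+O(nL).$$

Since $d\le4n/k+2$ and $\epsilon=k^{-3}$, the first term is at most $\exp(c_q\,n\ln k/k)$ for large $n$, where $c_q$ depends only on $q$.

The compiler performs linear algebra on matrices of size $q^{O(d)}$ and computes the phases. Its work is polynomial in that first term, apart from the $O(nL)$ conversion. Rounding errors add along the circuit, so polynomially many digits per gate suffice.

The compiler needs $\mu_1$ and $\mu_p$ only to within $\epsilon/10$. Errors of this size fit within the margins in Lemma 8, Eq. (12) and the choice of $\beta$, and they leave the cancellation leading to Eq. (13) exact. Two rational constants independent of $n$ therefore suffice. Taking $k$ large in terms of $\delta$ completes the proof of Theorem 1. ∎

## V. Summary and Discussion

For $L\ge2n$, one qudit stored by Haar-random dynamics with a depolarizing boundary can be recovered with the fidelity of the Petz map at a cost subexponential in $n$. The result holds at every fixed local dimension, including qubits, and at every fixed noise strength.

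We have not obtained polynomial time, or an explicit bound such as $\exp(n^{1-c})$. Lemma 4 rests on subadditivity, which supplies no rate of convergence. A quantitative version of that lemma is the natural next step.

The theorem also leaves open finite code rates and the later times $L/2<T\lesssim L/p$ at which Ref. [1] finds coding for weak noise. At late times a cut can end on the far boundary, and Lemma 7 no longer applies. The membrane picture then suggests an extensive bulge. We conjecture that the coding phase contains a further transition, beyond which the information is still present but takes exponential time to decode.

## Appendix A: Decoupling After Pre-Scrambling

We prove Proposition 5. By the light-cone property we may take $L=4n$, and $\mathcal M$ depends only on the first $2n$ input sites.

Put $\lambda=2q/(q^2+1)<1$. Choose a fixed integer $\kappa\ge4$ so large that $b=\lceil2n/\kappa\rceil$ satisfies $\lambda^{2\ell}\le q^{-2b}$ for large $n$. Divide the first $\kappa b$ sites into $\kappa$ blocks of length $b$. Below, $B$ is a nonempty union of blocks, containing $|B|$ sites. Set

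$$\zeta=\frac{\ln q}{4\kappa},\qquad h=\mu_pm-\zeta n.$$

### 1. Large eigenvalues of the channel

Consider the unit vector $\Psi=q^{-L/2}\sum_a|a\rangle\otimes K_a$, where $K_a$ is regarded as a vector on the input and output sites. Its marginal $\omega_B$ on the environment and the input sites $B$ is the Choi state of

$$\mathcal M_B(Y)=\mathcal M\big(Y\otimes\mathbb 1/q^{L-|B|}\big).$$

Split $\omega_B=\omega_B^\sharp+\omega_B^\flat$, where $\omega_B^\sharp$ contains the eigenvalues that are at least $e^{-h}$. Then $\|\omega_B^\flat\|_2^2\le e^{-h}$. We claim that

$$\eta:=\mathbb E\operatorname{Tr}\omega_B^\sharp\to0.\tag{A1}$$

We use a reflection argument of the kind familiar from first-passage percolation. Take an independent copy $\hat K$ of the noisy circuit and a product $u$ of independent Haar single-site unitaries. Form

$$\Xi=q^{-L/2}\sum_{a,c}|a,c\rangle\otimes K_a\,u\,\hat K_c^\dagger.$$

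The two central odd layers and $u$ combine into one Haar layer. Insertions commute with the even layers, and $P_c^\dagger$ is a Weyl operator up to a phase, with the same weight $\pi_c$. The marginal of $\Xi$ on the two records therefore has the spectral law of $\Lambda^{(2m)}$.

Let $\Psi'$ be the part of the Schmidt decomposition of $\Psi$ belonging to $\omega_B^\sharp$. It has at most $e^h$ terms. Form $\Xi'$ by gluing the truncated copies in the same way. Since $u$ factorizes across $B$ and its complement, $\Xi'$ has Schmidt rank at most $e^{2h}$ between the records and the remaining legs. Let $\Pi$ project onto its support on the records.

Averaging over $u$ factorizes inner products, so

$$\mathbb E\langle\Xi',\Xi\rangle=\mathbb E\|\Xi'\|^2=\eta^2.$$

Cauchy–Schwarz gives $\eta^2\le\mathbb E\|\Pi\,\Xi\|^2$. Splitting the spectrum of the marginal of $\Xi$ at $e^{-2h-\zeta n}$, we obtain

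$$\eta^2\le\Pr\big[X(\Lambda^{(2m)})\le2\mu_pm-\zeta n\big]+e^{-\zeta n}.$$

Lemma 4 proves Eq. (A1).

### 2. Weyl coefficients of the scrambled state

Let $\mathbb S_D$ swap two copies of the set of sites $D$. The domain-wall rules of Ref. [1] give

$$\mathbb E\,\psi^{\otimes2}=q^{-2L}\sum_Dc_D\,\mathbb S_D,\qquad c_D\ge0.$$

After the first layer, all sets $D$ that are unions of gate pairs have equal weight. In each of the remaining $2\ell-1$ layers, every wall moves left or right, with weight $\lambda/2$ for each choice. Walls disappear when they meet in pairs or reach an end of the chain.

Taking the trace shows that $c_\varnothing\le1$. By spin-flip symmetry, the full set has the same coefficient.

As in Ref. [20], separate a history into its $r$ surviving walls and a history with no survivors. Each surviving wall has total weight at most $L\lambda^{2\ell-1}$, and the histories with no survivors have total weight $2c_\varnothing$. Hence

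$$\sum_{D\text{ with }r\text{ walls}}c_D\le2\,(L\lambda^{2\ell-1})^r.$$

The swap expansion also shows that the coefficients $\operatorname{Tr}(\psi P^\dagger)$ of distinct Weyl strings $P$ are orthogonal as random variables, and that

$$\mathbb E|\operatorname{Tr}\psi P^\dagger|^2=\sum_{D\supseteq\operatorname{supp}P}c_D\,q^{-|D|}.$$

Write $P\sim B$ if $P$ is supported in $B$ and is nontrivial on each of its blocks. If $P\sim B$ and $D\supseteq\operatorname{supp}P$ has $r$ walls, then $D$ fully covers all but at most $r$ of those blocks. Thus $|D|\ge|B|-rb$. If $r=0$, then $D$ is the whole chain. For large $n$,

$$q^{|B|}\,\mathbb E|\operatorname{Tr}\psi P^\dagger|^2\le q^{|B|-L}+2\sum_{r\ge1}(q^bL\lambda^{2\ell-1})^r\le q^{-b/2}\le e^{-4\zeta n}.\tag{A2}$$

### 3. Combining the estimates

We use the mean-zero decomposition of Ref. [21], which lets us truncate each $\omega_B$ separately. Define an operator on $B$ by

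$$\psi_B=q^{-|B|}\sum_{P\sim B}\operatorname{Tr}(\psi P^\dagger)\,P.$$

Then $\mathcal M(\psi)-\mathcal M(\mathbb 1/q^L)=\sum_B\mathcal M_B(\psi_B)$. Let $\mathcal M_B^\sharp$ and $\mathcal M_B^\flat$ be the completely positive maps with Choi operators $\omega_B^\sharp$ and $\omega_B^\flat$. They are independent of $\psi$.

By inclusion–exclusion, $\psi_B$ is a signed sum of at most $2^\kappa$ density matrices. Each is a marginal of $\psi$ tensored with a maximally mixed state, and so has maximally mixed mean. Equation (A1) gives

$$\mathbb E\|\mathcal M_B^\sharp(\psi_B)\|_1\le2^\kappa\eta\to0.$$

For the other part, use orthogonality of the coefficients, Eq. (A2), and the identity $\|\omega_B^\flat\|_2^2=q^{-3|B|}\sum_P\|\mathcal M_B^\flat(P)\|_2^2$. These give

$$\mathbb E\|\mathcal M_B^\flat(\psi_B)\|_2^2\le e^{-h-4\zeta n}.$$

Finally, let $\Pi'$ project onto the eigenvalues of $\mathcal M(\mathbb 1/q^L)$ that are at least $e^{-\mu_pm-\zeta n}$. Its rank is at most $e^{h+2\zeta n}$. The average of $\mathcal M(\psi)$ over $\psi$ is $\mathcal M(\mathbb 1/q^L)$, so by Lemma 4 both states have mean weight $1-o(1)$ in $\Pi'$. Compressing them to this subspace changes them by $o(1)$ in mean trace norm.

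Using $\|\Pi'Y\Pi'\|_1\le(\operatorname{rank}\Pi')^{1/2}\|Y\|_2$, we conclude that

$$\mathbb E\|\mathcal M(\psi)-\mathcal M(\mathbb 1/q^L)\|_1\le2^\kappa e^{-\zeta n}+o(1).\qquad∎$$
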